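\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,parskip,enumitem,algorithm,algorithmic,tcolorbox}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtcolorbox{resultbox}{colback=white,colframe=black,boxrule=0.8pt}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\BB}{\mathbb B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\sC}{\mathsf C}
\newcommand{\sG}{\mathsf G}
\newcommand{\sM}{\mathsf M}
\newcommand{\sR}{\mathsf R}
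\newcommand{\sS}{\mathsf S}
\newcommand{\sk}{\mathsf k}
\newcommand{\Ot}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ud}{\,\mathrm d}
\newcommand{\deq}{\coloneqq}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\cl}{cl}

\title{Sampling from polytopes with logarithmically many linear programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We reduce uniform sampling from a polytope to linear programming. Let $K=\{x\in\R^d: Ax\le b\}$ have $m$ constraints, and suppose that it lies between two given concentric balls of radii $r$ and $R$. We draw a point within total variation distance $\eps$ of the uniform law on $K$ by solving $O(\log(mR/(r\eps)))$ linear programs, each an $\ell_1$ regression in $\Ot(d)$ variables. In expectation they have $\Ot(m)$ rows and $\Ot(\nnz(A))$ non-zero entries, where $\Ot$ hides powers of the same logarithm. No warm start or rounding is needed.
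With existing solvers, and in real arithmetic, a sample costs $\Ot(md+d^{2.5})$ operations in expectation, which is nearly linear for dense inputs with $m\ge d^{1.5}$. Other solvers give $\Ot(m\tau^{O(1)})$ in expectation, given a tree decomposition of width $\tau$, and $\Ot(m^{2.372})$ with probability $0.99$.
The sample is one point of a random surface in $K$, which we compute on an adaptive mesh.
\end{abstract}

\section{Introduction}

Two basic tasks on a polytope are to draw a uniform point from it and to minimize a linear function over it. The first drives volume computation and high-dimensional integration~\citep{DFK91}, and the second is linear programming. Samplers have long borrowed tools from linear programming, barrier functions in particular, yet they have remained slower by polynomial factors. A recurring aim in the complexity theory of sampling, stated for instance by \citet{CCRZ26}, is to bring it level with the theory of convex optimization. For polytopes, this raises a sharp question: \emph{is sampling any harder than linear programming?}

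To be concrete, let $A\in\R^{m\times d}$ have non-zero rows $a_1,\dots,a_m$, and suppose that we know $r$ and $R$ with
\begin{equation}\label{eq:K}
\BB(0,r)\subseteq K\deq\{x\in\R^d: Ax\le b\}\subseteq\BB(0,R)\,.
\end{equation}
We want a random point whose law is within total variation distance $\eps$ of the uniform law on $K$. Throughout, we write
\[
\iota\deq\log\frac{mR}{r\eps}\,,
\]
and $\Ot(\cdot)$ hides fixed powers of $\iota$. In particular, $K$ may be very badly rounded.

We show that $O(\iota)$ calls to a linear programming solver suffice, on instances whose expected size is that of $A$ up to powers of $\iota$. We begin with the two lines of work that lead to this statement.

\subsection{Background}

\paragraph{Polytope sampling vs.\ linear programming.}
The Dikin walk of \citet{KN12} mixes in $\Ot(md)$ steps from a warm start, and \citet{KV24} obtained the same count from a cold start. Weighted versions of the walk were recently analyzed by \citet{Kook26} and \citet{Lu26}. Riemannian Hamiltonian Monte Carlo needs $\Ot(md^{2/3})$ steps~\citep{LV18}, or $\Ot(m^{1/3}d^{4/3})$ steps with Lewis weights~\citep{GKV24}. More recently, \citet{GSTY26} reached $\Ot(m)$ iterations. A step of such a method involves linear algebra with $A$. For dense inputs with $m=O(d)$, these iteration counts therefore lead to running times that are at least cubic in $d$.

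Linear programs are solved much faster. The known bounds include the current matrix multiplication time~\citep{CLS21}, nearly linear time for tall dense instances~\citep{BLL21}, and nearly linear time for bounded treewidth~\citep{DLY21}. They rest on data structures that exploit the slow change of slacks along a central path, and they do not directly apply to a random walk.

\paragraph{From random paths to random surfaces.}
Our starting point is the approach of \citet{CCRZ26} to high-accuracy sampling. They work with an entire continuous path, whose endpoint is the sample, and they inspect this path at only a few times. For constrained problems their method assumes an exactly simulable mirror Brownian motion. Among polyhedra, they supply one when $A$ is square and invertible.

We keep the idea of inspecting a continuous random object at few points, but we replace the path by a surface. By the dimensional reduction of \citet{PS79}, the solution of an elliptic equation on the plane, driven by white noise, has a Gibbs law at each point. For convex potentials this is a theorem of \citet[Theorem~4]{ADG20}. The equation is then the optimality condition of a convex problem, which brings it within reach of optimization algorithms.

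\subsection{Contributions}

In the version of dimensional reduction that we use, a surface is an $\R^d$-valued trigonometric polynomial in two variables, of polylogarithmic degree. We project a Gaussian surface onto the set of surfaces that stay inside $K$. Any fixed point of the projected surface is then a nearly exact sample (Theorem~\ref{thm:lift}).

This projection has only $\Ot(d)$ variables, but each constraint of $K$ becomes a continuum of constraints. A uniform grid of sufficient accuracy would multiply $m$ by a polynomial in $dR/(r\eps)$. Our main contribution is to compute the projection with polylogarithmically many constraints per row of $A$, on average.

\begin{resultbox}
\textbf{Result 1:} Under \eqref{eq:K}, an $\eps$-accurate uniform sample from $K$ is obtained from $O(\iota)$ instances of $\ell_1$ regression in $\Ot(d)$ variables. In expectation, they have $\Ot(m)$ rows and $\Ot(\nnz(A))$ non-zero entries in total.
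\end{resultbox}

The solver is a black box, and the instances inherit the sparsity pattern of $A$. Known running times therefore carry over.

\begin{resultbox}
\textbf{Result 2:} Under \eqref{eq:K}, the expected number of real arithmetic operations per sample can be made $\Ot(md+d^{2.5})$, or $\Ot(\sqrt d\,(\nnz(A)+d^2))$, or $\Ot(m\tau^{O(1)})$ given a width-$\tau$ tree decomposition of the column graph of $A$. The cost can also be made $\Ot(m^{2.372})$ with probability $0.99$.
\end{resultbox}

The first bound is nearly linear in the input size for dense $A$ with $m\ge d^{1.5}$, and the third is nearly linear for polylogarithmic treewidth. We also obtain a volume algorithm (Corollary~\ref{cor:volume}).

The algorithm keeps one mesh per constraint and refines it where the current surface comes close to the corresponding wall. Two things could go wrong, and in both cases we use the law of the projected surface to rule them out.
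\begin{enumerate}
\item \emph{The iteration could stall.} The current surface may be pressed against many walls from which the optimal one is far, and then their meshes carry no useful information. We show that if pressing a surface against a set of walls costs $G$ in objective value, then some surface of cost $O(G)$ stays clear of all of them (Proposition~\ref{prop:release}). The proof converts objective values into volumes and applies the slicing theorem.
\item \emph{The meshes could grow.} At a given point, the optimal surface is within relative distance $h^2$ of a wall with probability about $h^2$, while there are $h^{-2}$ cells of size $h$. So it calls for few cells at each scale. A homogeneous hinge penalty passes this property on to the iterates.
\end{enumerate}

The results have three limitations. The powers of $\iota$ are large, and we make no claim of practicality. We do not analyze bit complexity. The instance sizes are controlled in expectation, which is why the bound $m^{2.372}$, being superlinear in $m$, is stated in probability.

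\subsection{Related work}

\paragraph{Dimensional reduction.}
Rigorous versions of the Parisi--Sourlas principle are due to \citet{KLP84}, \citet{BI03} and \citet{ADG20}. The principle behind Theorem~\ref{thm:lift} belongs to these works. We need a finite-dimensional form with a very small error, and we prove it by Gaussian integration by parts and the decay argument of \citet{CT73}.

\paragraph{Sampling by optimization.}
Minimizing a randomly perturbed objective is the idea of perturb-and-MAP~\citep{PY11} and randomize-then-optimize~\citep{BSHL14}. With Gaussian perturbations these methods are exact for Gaussian targets, and in general they are approximate or need a correction. In the oracle model, \citet{OAI26} obtained $d^{o(1)}$ queries for smooth potentials with constant condition number, a class that excludes polytopes.

\paragraph{Semi-infinite programming.}
Adaptive inner approximations with a second-order safety margin appear in \citet{FS07}. Our treatment of the quadratic objective follows the idea of iterative refinement~\citep{AKPS19}. The new ingredient here is the simultaneous control of the number of rounds and the mesh size.

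\subsection{AI usage}

This manuscript, including its proofs, was produced by an AI model.

\section{Preliminaries}

\paragraph{Notation.}
Let $\gamma$ be the standard Gaussian measure on $\R^d$. For a convex body $K$ we write $\mu_K\deq\gamma(\cdot\mid K)$, and for a convex function $W$ we write $\mu_W\propto e^{-W}\gamma$. The quadratic Wasserstein distance is $\mathsf W_2$. The letters $C,c$ denote positive universal constants. Real arithmetic, elementary functions and Gaussian draws have unit cost. The \emph{column graph} of a matrix joins two columns when some row is non-zero in both.

\paragraph{Log-concave measures.}
We use the following known facts.

\begin{lemma}\label{lem:lc}
\begin{enumerate}[label=\textup{(\roman*)}]
\item A real log-concave variable $Y$ satisfies $\PP(|Y|>t\|Y\|_{L^2})\le e^{1-t}$ \citep{LV07}. If $Y\ge0$, then $\|Y\|_{L^2}\le\sqrt2\,\E Y$ and $\PP(Y<t\,\E Y)\le t$ \citep{BP75}.
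\item A log-concave density $p$ on $\R^k$ with mean $z_0$ and covariance $\Sigma$ satisfies $\sup p\le e^kp(z_0)$ \citep{Fra97} and $\sup p\le C^k(\det\Sigma)^{-1/2}$ \citep[the slicing theorem;][]{KL25}.
\item For convex $W$ and any $\nu$, we have $\mathsf W_2^2(\nu,\mu_W)\le2\,\mathsf{KL}(\nu\,\|\,\mu_W)\le\E_\nu\|\nabla\log(\mathrm d\nu/\mathrm d\mu_W)\|^2$ \citep{BGL14}.
\end{enumerate}
\end{lemma}

\paragraph{Oracles.}
All our linear programs are put in the following form.

\begin{definition}[Regression oracle]
Given $B\in\R^{m'\times d'}$, $c'\in\R^{m'}$ and $\delta>0$, the oracle returns $z$ for which $\|Bz-c'\|_1$ is within $\delta$ of its minimum. The instance has \emph{scale} $U$ if $1/\delta$, $1/\sigma_{\min}(B)$ and the absolute values of all entries are at most $U$.
\end{definition}

\begin{theorem}[Known solvers]\label{thm:solvers}
Up to factors polylogarithmic in $m'U$, the oracle can be implemented with success probability $2/3$ in each of the following numbers of operations:
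\begin{enumerate}[label=\textup{(\roman*)}]
\item $m'd'+(d')^{2.5}$ \citep{BLL21};
\item $\sqrt{d'}\,(\nnz(B)+(d')^2)$ \citep{LS15};
\item $m'\tau^{O(1)}$, given a tree decomposition of width at most $\tau\ge2$ of the column graph of $B$ \citep{DLY21};
\item $(m')^{2.372}$ \citep{CLS21,ADV25}.
\end{enumerate}
\end{theorem}

The last two solvers are stated for linear programs in equality form. Appendix~\ref{app:impl} gives the conversion.

\section{Sampling by projection}\label{sec:lift}

In this section, $K$ is any convex body.

\subsection{Construction}

Fix an integer $L\ge1$ and let $\TT\deq(\R/L\mathbb Z)^2$. Let $\cP$ be the space of real trigonometric polynomials on $\TT$ with frequencies in $L^{-1}\mathbb Z^2\cap[-L,L]^2$. They have degree at most $L^2$ in each variable, and $\cP$ has dimension $N\deq(2L^2+1)^2$.

Take the real Fourier basis of $\cP$, orthonormal in $L^2(\TT)$, and multiply each element of frequency $p$ by $e^{-\pi\|p\|^2/2}$. Call the resulting functions $e_1,\dots,e_N$. A vector $u=(u_1,\dots,u_N)\in(\R^d)^N$ describes the surface
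\[
\phi_u(y)\deq\sum_{j=1}^Ne_j(y)\,u_j\,,\qquad y\in\TT\,.
\]
The constant surface equal to $x$ has $\|u\|=L\|x\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:eval}
\|\phi_u(y)\|+\|\nabla\phi_u(y)\|\le C\|u\|\,.
\end{equation}
Draw $\xi\sim\mathsf N(0,I_{Nd})$ and define
\[
q(u)\deq\tfrac12\|u-\xi\|^2\,,\qquad
\cL(K)\deq\{u:\phi_u(\TT)\subseteq K\}\,,\qquad
u_K\deq\operatorname*{arg\,min}_{\cL(K)}q\,.
\]
Since $\cL(K)$ is closed and convex,
\begin{equation}\label{eq:sc}
\tfrac12\|u-u_K\|^2\le q(u)-q(u_K)\qquad\text{for all }u\in\cL(K)\,.
\end{equation}

\subsection{Analysis}

The minimizer gives a sample, and the minimum gives the volume.

\begin{theorem}[Finite dimensional reduction]\label{thm:lift}
Let $\eta\in(0,\frac12]$ and $L\ge C\log^{3/2}(d/\eta)$. If the convex body $K\subseteq\BB(0,1)$ contains some ball of radius $\eta$, then for every $y\in\TT$,
\[
\mathsf W_2\bigl(\law(\phi_{u_K}(y)),\mu_K\bigr)\le\eta
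\qquad\text{and}\qquad
\Bigl|\E\,q(u_K)-L^2\log\frac1{\gamma(K)}\Bigr|\le\eta\,.
\]
\end{theorem}

The proof is in Appendix~\ref{app:lift}. As a consequence, the cost of confining the surface to a smaller body is essentially determined by the measure of that body.

\begin{corollary}[Cost of confinement]\label{cor:cost}
Let $K'\subseteq K$ both satisfy the hypotheses of Theorem~\ref{thm:lift}, and put $\Delta\deq q(u_{K'})-q(u_K)$. Then $|\E\Delta+L^2\log\mu_K(K')|\le2\eta$, and for $s\ge0$,
\[
\PP\bigl(|\sqrt{2\Delta}-\sqrt{2\,\E\Delta}|>1+s\bigr)\le2e^{-s^2/2}\,.
\]
\end{corollary}

\begin{proof}
The first claim is immediate. As a function of $\xi$, the value $q(u_K)=\frac12\dist^2(\xi,\cL(K))$ has gradient $\xi-u_K$. Hence $\|\nabla\Delta\|^2=\|u_K-u_{K'}\|^2\le2\Delta$ by \eqref{eq:sc}, so $\sqrt{2\Delta}$ is $1$-Lipschitz. Its variance is at most $1$, so its mean is within $1$ of $\sqrt{2\,\E\Delta}$. Gaussian concentration finishes the proof.
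\end{proof}

\section{Projection by linear programming}\label{sec:lp}

We return to the polytope \eqref{eq:K}, for which $m>d$. It suffices to reach accuracy $O(\eps)$. We may therefore assume that $\eps$ is below a small universal constant, so that $\iota$ is as large as needed.

Rescale space so that $R=\eps$. Then $\iota=\log(m/r)$, and $\mu\deq\mu_K$ is within $\eps^2$ of uniform in total variation. Normalize $\|a_i\|=1$ and replace $b_i$ by $\min\{b_i,R\}$, which does not change $K$. Write
\[
s_i(x)\deq b_i-\langle a_i,x\rangle\,,\qquad
f_i^u\deq s_i\circ\phi_u\in\cP\,,\qquad
\cE(u)\deq q(u)-q(u_K)\,.
\]
Thus $u\in\cL(K)$ exactly when every $f_i^u$ is non-negative. We denote the mean of $f$ over $\TT$ by $\bar f$.

\subsection{Algorithm}

\paragraph{Parameters.}
Set
\[
\eta\deq e^{-\iota^2},\quad L\deq\lceil\iota^4\rceil,\quad D\deq\iota^2,\quad \Lambda\deq40L^4N,\quad
\varsigma\deq\frac{\eps r}{d^{3/2}},\quad G_t\deq0.9^t\,\frac{Nd}{\eps}\,.
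\]
Let $T=O(\iota)$ be the first integer with $G_T\le(\eps\varsigma)^2$. Let $\rho$ be the least power of $4$, and then $h_0$ the largest power of $\frac12$, such that
\begin{equation}\label{eq:params}
\rho\ge200ND^3\,,\qquad 800\rho\Lambda Dh_0^2\le1\,.
\end{equation}
Finally, put $\rho_t\deq(2-t/T)\rho$, $\overline M\deq\rho^2\Lambda D\iota^2$ and $w_i\deq1/m+\nnz(a_i)/\nnz(A)$. The weights $w_i$ sum to $2$. The numbers $N,\Lambda,\rho,1/h_0,\overline M$ are all $\Ot(1)$.

\paragraph{Meshes.}
A dyadic square $Q\subseteq\TT$ of side $Lh_Q$ is said to have \emph{size} $h_Q$. A \emph{mesh} is a partition of $\TT$ into dyadic squares of size at most $h_0$. We say that $f\in\cP$ has \emph{margin} $\alpha$ on $Q$ if
\[
f(y)\ge\alpha\Lambda h_Q^2\,\bar f\qquad\text{at the four corners $y$ of $Q$}\,.
\]
These inequalities are linear and homogeneous in $f$, so they require no knowledge of the typical size of a slack.

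\begin{lemma}[Margins]\label{lem:margin}
Suppose that $f\in\cP$ has margin $1$ on every square of a mesh. Then $f\ge0$ and $\max f\le N\bar f$. If a square of the mesh is split into $4\rho$ equal squares, then $f$ has margin $2\rho$ on each of them.
\end{lemma}

\paragraph{One round.}
At round $t$ we hold an iterate $u^t$, with slacks $f_i^t\deq f_i^{u^t}$, and a mesh $\cQ_i$ for each $i$. Let $\mathcal F_t$ be the set of $v$ with $\|v\|_\infty\le3\sqrt{G_0}$ such that every $f_i^v$ has margin $1$ on all of $\cQ_i$. By Lemma~\ref{lem:margin}, $\mathcal F_t\subseteq\cL(K)$. Margins below $\rho_t$ are penalized by
\[
P_t(v)\deq\sum_{i=1}^m\frac{w_i}{\bar f_i^t}\sum_{Q\in\cQ_i}\ \sum_{y\text{ corner of }Q}
\Bigl(\bar f_i^v-\frac{f_i^v(y)}{\rho_t\Lambda h_Q^2}\Bigr)_+\,.
\]

Let $\psi$ interpolate $z\mapsto z^2$ linearly between the nodes $0$ and $\pm2^j\sqrt{G_T/(100Nd)}$, $j\ge0$. We stop at the first node beyond $6\sqrt{G_0}$ and extend linearly, so there are $O(\iota)$ nodes. Define
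\[
q_t(v)\deq q(u^t)+\langle u^t-\xi,v-u^t\rangle+\tfrac12\sum_{l=1}^{Nd}\psi\bigl((v-u^t)_l\bigr)\,.
\]
On an interval $[a,2a]$ the interpolation error is $(z-a)(2a-z)\le z^2/8$. Hence, whenever $\|u^t\|_\infty$ and $\|v\|_\infty$ are at most $3\sqrt{G_0}$,
\begin{equation}\label{eq:model}
q(v)\le q_t(v)\le q(v)+\tfrac1{16}\|v-u^t\|^2+\tfrac1{100}G_t\,.
\end{equation}
We write $\mathsf{LP}_t(\beta)$ for any point of $\mathcal F_t$ that minimizes $q_t+\beta P_t$ over $\mathcal F_t$ up to an additive error $G_t/100$. It takes one call to the regression oracle; see Appendix~\ref{app:impl}.

\begin{algorithm}[h]
\caption{Polytope sampling (on abort, output $0$)}\label{alg:main}
\begin{algorithmic}
\STATE Draw $\xi\sim\mathsf N(0,I_{Nd})$, and abort if $\|\xi\|^2>G_0$.
\STATE Set $u^0\gets0$ and $M\gets1$. Let every $\cQ_i$ be the uniform mesh of size $h_0$.
\FOR{$t=0,\dots,T-1$}
\STATE Set $v'\gets\mathsf{LP}_t(0)$ and $v\gets\mathsf{LP}_t(G_t/M)$.
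\WHILE{$q_t(v)>q_t(v')+G_t/3$ or $P_t(v)>M$}
\STATE Double $M$, and abort if $M>\overline M/\eps$. Set $v\gets\mathsf{LP}_t(G_t/M)$.
\ENDWHILE
\STATE Set $u^{t+1}\gets(u^t+v)/2$.
\STATE For each $i$, split into $4\rho$ equal squares every $Q\in\cQ_i$ on which $f_i^{t+1}$ lacks margin $\rho_{t+1}$.
\ENDFOR
\STATE Output $\phi_{u^T}(0)+\varsigma\chi$, where $\chi\sim\mathsf N(0,I_d)$.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

The proofs for this section are in Appendix~\ref{app:lp}. The first step is deterministic.

\begin{lemma}[Invariants]\label{lem:inv}
At the start of round $t$, we have $u^t\in\mathcal F_t$ and $\bar f_i^t\ge2^{-t}r$, and $f_i^t$ has margin $\rho_t$ on all of $\cQ_i$. At all times,
\[
\sum_{i=1}^mw_i\,|\cQ_i|\le2h_0^{-2}+8\rho T^2M\,.
\]
\end{lemma}

The analysis measures the slacks against $\sigma_i\deq\E_\mu s_i$, which the algorithm does not know. The key step is the following statement. It holds for all surfaces at once, so it applies to iterates that depend on $\xi$.

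\begin{proposition}[Releasing compressed slacks]\label{prop:release}
There is a deterministic convex body $K_\emptyset\subseteq K\cap\{s_i\le D\sigma_i\ \forall i\}$, containing a ball of radius $\eta$ and with $\mu(K_\emptyset)\ge\frac12$, such that the following holds with probability at least $1-\eps$.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The point $u^\emptyset\deq u_{K_\emptyset}$ satisfies $\cE(u^\emptyset)\le G_T/100$.
\item For every $G\ge G_T$ and every $u\in\cL(K)$ with $\cE(u)\le G$, there is $u'\in\cL(K)$ with $\cE(u')\le6G$ such that, for each $i$, we have $\max f_i^{u'}\le D\sigma_i$ and
\[
\max f_i^u>\sigma_i/D^2\qquad\text{or}\qquad\min f_i^{u'}\ge\sigma_i/4\,.
\]
\end{enumerate}
Moreover, $\|u^\emptyset\|$ and $\|u'\|$ are at most $L+2\|\xi\|$.
\end{proposition}

Every square created by the algorithm has size between $h_{\min}\deq h_0(4\rho)^{-T/2}$ and $h_0$. Let $Z_i$ count the pairs $(Q,y)$ where $Q$ is any dyadic square in this range, $y$ is a corner of $Q$, and
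\begin{equation}\label{eq:contact}
f_i^{u^\emptyset}(y)<4\rho\Lambda Dh_Q^2\,\sigma_i\,.
\end{equation}
Put $Z\deq\sum_iw_iZ_i$.

\begin{lemma}[Few near-contacts]\label{lem:count}
It holds that $200\rho\,\E Z\le\overline M$.
\end{lemma}

\begin{proposition}[One round]\label{prop:round}
Suppose that the event of Proposition~\ref{prop:release} holds, that $\|\xi\|^2\le G_0$, and that $\cE(u^t)\le G_t$. Then the while loop of round $t$ accepts any $v$ computed with $M\ge100\rho Z$. Any accepted $v$ gives $\cE(u^{t+1})\le G_{t+1}$.
\end{proposition}

Together, these statements give the main theorem.

\begin{theorem}[Polytope sampling reduces to linear programming]\label{thm:main}
Let $K$ satisfy \eqref{eq:K} and let $\eps\in(0,\frac12]$. There is an algorithm with access to a regression oracle that has the following properties.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Its output is within total variation distance $\eps$ of the uniform law on $K$.
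\item It makes $O(\iota)$ oracle calls. Each instance has $Nd=\Ot(d)$ columns and scale $\exp(\iota^{O(1)})$. Each row is a multiple of a coordinate vector, or has the form $z\otimes a_i$ with $z\in\R^N$.
\item The total number of rows has expectation $\Ot(m)$. The total number of non-zero entries, and the work outside the oracle, have expectation $\Ot(\nnz(A))$.
\end{enumerate}
\end{theorem}

\section{Running times and volume}

\begin{corollary}[Running times]\label{cor:time}
In the setting of Theorem~\ref{thm:main}, an $\eps$-accurate sample can be generated with any of the following operation counts:
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\Ot(md+d^{2.5})$ in expectation;
\item $\Ot(\sqrt d\,(\nnz(A)+d^2))$ in expectation;
\item $\Ot(m\tau^{O(1)})$ in expectation, given a tree decomposition of width at most $\tau\ge2$ of the column graph of $A$;
\item $\Ot((m/p)^{2.372})$ with probability at least $1-p$, for every $p\in(0,1)$.
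\end{enumerate}
\end{corollary}

\begin{proof}
Run each solver call $O(\iota)$ times and keep the best answer, so that all calls succeed with probability $1-\eps$. The size bound in Lemma~\ref{lem:inv} does not depend on the accuracy of the oracle, and $M\le2\overline M/\eps$ always. Solver failures therefore do not affect the expected size bounds.

The first three costs in Theorem~\ref{thm:solvers} are affine in the number of rows or of non-zero entries, so we may take expectations. For (iii), replace each variable in each bag by its $N$ copies. This gives a tree decomposition of width less than $N(\tau+1)$ for every instance. Part (iv) follows from Markov's inequality.
\end{proof}

The optimal value gives the volume directly, without an annealing schedule.

\begin{corollary}[Volume]\label{cor:volume}
Let $K$ satisfy \eqref{eq:K} and let $\delta\in(0,\frac12]$. With probability $2/3$, the volume of $K$ is estimated within a factor $1\pm\delta$ by $O(d/\delta^2)$ independent runs of Algorithm~\ref{alg:main} with $\eps=c\delta^2/d$. The expected cost can be made $\Ot((md^2+d^{3.5})/\delta^2)$.
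\end{corollary}

\begin{proof}
After rescaling, $\vol K=(2\pi)^{d/2}\gamma(K)\,(1+O(\eps^2))$ and $\log(1/\gamma(K))=O(d\iota)$. By Theorem~\ref{thm:lift}, the mean of $q(u_K)/L^2$ is within $\eta$ of $\log(1/\gamma(K))$. The Gaussian Poincar\'e inequality gives $\operatorname{Var}q(u_K)\le2\,\E\,q(u_K)$, so $q(u_K)/L^2$ has variance $O(d)$. By \eqref{eq:success} below, a run computes $q(u_K)$ up to $G_T$, except with probability $O(\eps)$. Average over the runs, and apply Chebyshev's inequality and a union bound.
\end{proof}

For comparison, the polytope volume algorithm of \citet{JLLV20} costs $\Ot(md^{3.2})$ at constant accuracy, given a polylogarithmic bound on the KLS constant.

\begin{remark}
A reduction in the opposite direction follows from the annealing idea of \citet{KaV06}. Let $x^\star$ minimize a linear function $\ell$ over $K$, let $t>\ell(x^\star)$, and draw $(x,z)$ uniformly from the polytope $\{(x,z)\in K\times\R_+^d:\ell(x)+\sum_jz_j\le t\}$. The density of $x$ is proportional to $(t-\ell(x))_+^d$. On the set where $t-\ell(x)\le(t-\ell(x^\star))/8$, the map $x\mapsto(x+x^\star)/2$ multiplies this density by at least $4^d$, so the set has probability at most $2^{-d}$. Thus, with probability at least $\frac12$, one sample shrinks the optimality gap by the factor $7/8$.
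\end{remark}

\appendix

\section{Implementation}\label{app:impl}

\subsection{Writing a round as a regression}

Let $\Phi\deq q_t+\beta P_t$. This function is convex, and it is non-negative on $\mathcal F_t$ by \eqref{eq:model}. Write $\mathcal F_t=\{v:\ell_j(v)\ge0\ \forall j\}$ using the margin and box constraints. Since $b_i\ge r$ and $\Lambda h_0^2\le\frac12$, we have $\ell_j(0)\ge r/2$ for all $j$.

For any $v$, put $\theta(v)\deq\frac2r\sum_j(-\ell_j(v))_+$. Then $\hat v\deq v/(1+\theta(v))$ lies in $\mathcal F_t$. By convexity,
\[
\Phi(\hat v)\le(1+\theta(v))\,\Phi(\hat v)\le\Phi(v)+(1+\Phi(0))\,\theta(v)\eqqcolon\Psi(v)\,.
\]
Since $\Psi=\Phi$ on $\mathcal F_t$, an approximate minimizer $v$ of $\Psi$ over the whole space yields a point $\hat v\in\mathcal F_t$ with no larger additive error. This remains true if we increase $\Psi$ outside $\mathcal F_t$.

As $z_+=(|z|+z)/2$, the function $\Psi$ is a sum of absolute values of affine functions, plus an affine function. Replace each linear term $c_lv_l$ by $|c_lv_l+3|c_l|\sqrt{G_0}|-3|c_l|\sqrt{G_0}$. This agrees with $c_lv_l$ on the box and is at least as large outside it. The result is an $\ell_1$ regression, up to an additive constant.

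It has $O(\iota Nd)$ rows that are multiples of coordinate vectors, and at most eight rows of the form $z\otimes a_i$ for each square of $\cQ_i$. The box rows give $\sigma_{\min}\ge1$. Since $h_Q\ge h_{\min}$ and $\bar f_i^t\ge2^{-T}r$, the scale is $\exp(\iota^{O(1)})$.

\subsection{Solvers for linear programs in equality form}

Regression is the problem of minimizing $\sum_j(y_j^++y_j^-)$ subject to $Bz-c'=y^+-y^-$ and $y^\pm\ge0$. A minimizer has norm at most $(m'U)^C$, so we may add box constraints of that size. The resulting program has $O(m')$ variables. Violations of the equations of order $(m'U)^{-C}$ are harmless, since we only keep $z$. This gives Theorem~\ref{thm:solvers}(iv).

For part (iii), the solver of \citet{DLY21} needs a decomposition of the graph in which two \emph{equations} are adjacent when they share a variable. Make the given decomposition binary, with $O(m')$ bags and a separate bag for each row. Give each bag its own copy of its variables, and equate the copies in adjacent bags. Now replace each bag by the $O(\tau)$ equations that involve its copies. This is a decomposition of the required graph, for a program with $O(m'\tau)$ variables.

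\section{Technical tools}\label{app:tools}

Fix $\kappa\ge3$ and $\eta\in(0,\frac12]$, and let $L\ge C\log^{3/2}(\kappa d/\eta)$. Call a quantity \emph{negligible} if its norm is at most $(\kappa dL)^Ce^{-cL/\sqrt{\log\kappa}}$. When the constant in the condition on $L$ is large, each of the finitely many negligible bounds below is at most $(\eta/(\kappa d))^{10}$.

Put
\[
\sk(z)\deq e^{-\pi\|z\|^2}\,,\qquad
\sk_L(y-y')\deq\sum_{j=1}^Ne_j(y)\,e_j(y')=\frac1{L^2}\sum_pe^{-\pi\|p\|^2}\cos(2\pi\langle p,y-y'\rangle)\,,
\]
where $p$ ranges over the frequencies of $\cP$. On $\R^d$-valued functions on $\TT$, let $\sC$ be convolution with $\sk_L$, and let $\sC_\nu$ be convolution with $\partial_\nu\sk_L$ for $\nu=1,2$. The operator $\sC$ is positive semidefinite and fixes constants.

Let $H,H'$ be continuous fields of symmetric matrices on $\TT$ with $0\preceq H,H'\preceq\kappa I$, acting by multiplication. Define
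\[
\sS\deq(I+\sC H)^{-1},\quad\sS'\deq(I+\sC H')^{-1},\quad
\sG\deq\sS\sC,\quad\sR_\nu\deq\sS\sC_\nu\sS^*,\quad\sM\deq\sS'\sC\sS^*\,.
\]
The inverses exist and $\sG$ is self-adjoint, as shown by the formulas
\begin{equation}\label{eq:green}
\sG=\sC-\sC H^{1/2}(I+H^{1/2}\sC H^{1/2})^{-1}H^{1/2}\sC\,,\qquad\sS=I-\sG H\,.
\end{equation}
We denote an integral operator and its matrix-valued kernel by the same letter.

\begin{lemma}[Kernel estimates]\label{lem:kernel}
For $y-y'\in[-L/2,L/2]^2$, we have $\|\sG(y,y')\|\le(\kappa d)^C$, and
\[
\sR_\nu(y,y')+2\pi(y-y')_\nu\,\sG(y,y')\quad\text{is negligible}\,.
\]
If also $\|y-y'\|\ge L/3$, then $\sG(y,y')$ and $\sM(y,y')$ are negligible.
\end{lemma}

\begin{proof}
\emph{The plane.} Extend $H,H'$ periodically. Let tildes denote the corresponding operators on $L^2(\R^2;\R^d)$, with $\sk$ in place of $\sk_L$.

For $\zeta\in\mathbb C^2$, let $\tilde\sC^\zeta$ be convolution with $e^{2\pi\zeta\cdot z}\sk(z)$. For real $\zeta$ its Fourier multiplier is
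\[
\exp\bigl(\pi\|\zeta\|^2-\pi\|p\|^2-2\pi\mathrm i\,\zeta\cdot p\bigr)\,,
\]
and an imaginary part of $\zeta$ only translates $p$. The real part of this multiplier can be negative only when $\|p\|>1/(4\|\zeta\|)$. So it is at least $-1/(2\kappa)$ throughout the strip $\|\operatorname{Re}\zeta\|<\zeta_0\deq c/\sqrt{\log\kappa}$. On this strip, $I+H^{1/2}\tilde\sC^\zeta H^{1/2}$ has real part at least $\frac12$, and hence an inverse of norm at most $2$.

Formula \eqref{eq:green} then shows that $\tilde\sG^\zeta\deq(I+\tilde\sC^\zeta H)^{-1}\tilde\sC^\zeta$ has a kernel that is analytic in $\zeta$ and bounded by $C\kappa$. For imaginary $\zeta$, conjugation by the unitary multiplier $e^{2\pi\zeta\cdot y}$ gives
\begin{equation}\label{eq:conj}
\tilde\sG^\zeta(y,y')=e^{2\pi\zeta\cdot(y-y')}\,\tilde\sG(y,y')\,.
\end{equation}
By analyticity this holds on the whole strip. Taking $\zeta$ real and parallel to $y-y'$, we obtain $\|\tilde\sG(y,y')\|\le C\kappa e^{-\zeta_0\|y-y'\|}$. The same holds for $H'$. Since $\tilde\sS=I-\tilde\sG H$, the kernels of $\tilde\sR_\nu$ and $\tilde\sM$ are bounded by $\kappa^Ce^{-\zeta_0\|y-y'\|/2}$.

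Now differentiate \eqref{eq:conj} at $\zeta=0$. As $2\pi z_\nu\sk=-\partial_\nu\sk$, the derivative of $\tilde\sC^\zeta$ in $\zeta_\nu$ is $-\tilde\sC_\nu$. The derivative of $\tilde\sG^\zeta$ is therefore $-\tilde\sS\tilde\sC_\nu(I-H\tilde\sG)=-\tilde\sR_\nu$. This gives the exact identity
\[
\tilde\sR_\nu(y,y')=-2\pi(y-y')_\nu\,\tilde\sG(y,y')\,.
\]

\emph{The torus.} These kernels decay exponentially and are invariant under simultaneous translation by $L\mathbb Z^2$. Summing over the translates of $y'$ therefore turns them into kernels on $\TT$, in a way that respects composition. For $y-y'\in[-L/2,L/2]^2$, the non-zero translates contribute a negligible amount. So the lemma holds with the periodization of $\sk$ in place of $\sk_L$.

By Poisson summation, that periodization differs from $\sk_L$ by at most $Ce^{-L^2}$ in $C^1$. The periodized $\tilde\sS$ and $\tilde\sS'$ have norm at most $\kappa^C$ on $L^\infty$. A Neumann series shows that $\sS$ and $\sS'$ differ from them negligibly in this norm. The kernels in the lemma are obtained by applying these operators to $\sk_LI$ or $\partial_\nu\sk_LI$ in one or both variables, so they also change negligibly.
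\end{proof}

\section{Proofs from Section~\ref{sec:lift}}\label{app:lift}

\subsection{Smooth potentials}

\begin{proposition}\label{prop:smooth}
Let $W\in C^3(\R^d)$ be convex, with $\nabla^2W\preceq\kappa I$ and third partial derivatives bounded by $\kappa\ge3$. Let $\eta\in(0,\frac12]$ and $L\ge C\log^{3/2}(\kappa d/\eta)$. If $u$ minimizes $q(u)+\int_\TT W(\phi_u)$, then $\mathsf W_2(\law(\phi_u(y)),\mu_W)\le\eta$ for every $y$.
\end{proposition}

\begin{proof}
Write $\phi\deq\phi_u$, $X\deq\phi(0)$, $H\deq\nabla^2W(\phi)$ and $V\deq\frac12\|\cdot\|^2+W$. Translations of $\TT$ act orthogonally on the coefficients, so the law of $\phi$ is translation invariant. It suffices to treat $X$.

\emph{Step 1: Derivatives.}
By the implicit function theorem, $u$ is a $C^2$ function of $\xi$ with bounded first and second derivatives. The optimality condition gives
\begin{equation}\label{eq:EL}
\phi=\phi_\xi-\sC\,\nabla W(\phi)\,.
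\end{equation}
Index the scalar coordinates of $\xi$ by $l$, and write $\phi_\xi=\sum_l\xi_lE_l$ with $E_l:\TT\to\R^d$. Differentiating \eqref{eq:EL} in $\xi_l$ and in $y_\nu$, and differentiating the definition of $\sS$, gives
\[
\partial_{\xi_l}\phi=\sS E_l\,,\qquad
\partial_\nu\phi=\sum_l\xi_l\,\sS\partial_\nu E_l\,,\qquad
\partial_{\xi_l}\sS=-\sG\,(\partial_{\xi_l}H)\,\sS\,.
\]
Also, $\sum_l(\sS\partial_\nu E_l)(y)\,(\sS E_l)(y')^\top=\sR_\nu(y,y')$.

\emph{Step 2: An approximate Stein identity.}
Fix $\varphi\in C_c^\infty(\R^d)$. An \emph{error term} is an expression $\E[\varphi(X)\,Y_0+Y_1\nabla\varphi(X)]$, where the random vector $Y_0$ and the random matrix $Y_1$ are negligible and do not depend on $\varphi$.

Let $\Gamma(y)\deq\E[\varphi(X)\nabla V(\phi(y))]$. Let $\theta_\nu(y)\in\R^d$ be the contraction of $\nabla^3W(\phi(y))$ with the matrix $\sR_\nu(y,y)$. It is negligible by Lemma~\ref{lem:kernel}. Gaussian integration by parts yields
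\begin{align*}
\partial_\nu\Gamma(y)
&=\sum_l\E\bigl[\xi_l\,\varphi(X)\,(I+H(y))\,(\sS\partial_\nu E_l)(y)\bigr]\\
&=\E\bigl[(I+H(y))\,\sR_\nu(y,0)\,\nabla\varphi(X)\bigr]
+\E\bigl[\varphi(X)\,\{\theta_\nu(y)-(I+H(y))\,(\sG\theta_\nu)(y)\}\bigr]\,.
\end{align*}
By Lemma~\ref{lem:kernel}, for $\|y\|\le L/3$ this equals $-2\pi y_\nu\,\E[(I+H(y))\,\sG(y,0)\,\nabla\varphi(X)]$ plus an error term. Integrate along rays from the origin and average over their direction. Up to an error term,
\begin{equation}\label{eq:ray}
\Gamma(0)-\operatorname*{avg}_{\|y\|=L/3}\Gamma(y)
=\E\Bigl[\int_{\|y\|\le L/3}(I+H(y))\,\sG(y,0)\ud y\ \nabla\varphi(X)\Bigr]\,.
\end{equation}
Extending the integral to $\TT$ costs another error term. For a constant function $x$, we have $\sG(I+H)x=\sS(I+\sC H)x=x$. Since $\sG$ is self-adjoint, the integral over $\TT$ is the identity matrix.

It remains to treat the average in \eqref{eq:ray}. Taking expectations in \eqref{eq:EL} and using translation invariance gives $\E\nabla V(\phi(y))=0$. So $\Gamma(y)$ is a covariance, and the Gaussian interpolation formula gives
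\[
\Gamma(y)=\int_0^1\E\bigl[(I+H'(y))\,\sM(y,0)\,\nabla\varphi(X)\bigr]\ud s\,.
\]
Here $H'$ is the Hessian field for the noise $s\xi+\sqrt{1-s^2}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. For $\|y\|=L/3$ this is an error term. We conclude that
\begin{equation}\label{eq:stein}
\E[\varphi(X)\nabla V(X)-\nabla\varphi(X)]=\E[\varphi(X)\,Y_0+Y_1\nabla\varphi(X)]\,,
\end{equation}
with $\|Y_0\|,\|Y_1\|\le\delta\deq(\eta/(\kappa d))^{10}$.

\emph{Step 3: Conclusion.}
Let $X'\deq X+\sqrt\delta\,\chi$ for an independent standard Gaussian $\chi$, and let $p$ be the density of $X'$. Apply \eqref{eq:stein} to translates of $\varphi$, and integrate by parts in $\chi$ in the last term. As $\varphi$ is arbitrary,
\[
\nabla\log p(X')+\nabla V(X')=\E\bigl[\nabla V(X')-\nabla V(X)+Y_0+Y_1\chi/\sqrt\delta\bigm|X'\bigr]\,.
\]
The right side has $L^2$ norm at most $(\kappa+3)\sqrt{\delta d}$. By Lemma~\ref{lem:lc}(iii), $\mathsf W_2(\law(X),\mu_W)\le(\kappa+4)\sqrt{\delta d}\le\eta$.
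\end{proof}

\subsection{Proof of Theorem~\ref{thm:lift}}

Let $\BB(x_0,\eta)\subseteq K$, and let $\lambda\deq(dL/\eta)^{C_1}$ for a large universal $C_1$. Define
\[
W(x)\deq\lambda\,\E\dist(x+\lambda^{-2}\chi,K)\,,\qquad\chi\sim\mathsf N(0,I_d)\,.
\]
This function is smooth, convex and $\lambda$-Lipschitz, and $0\le W-\lambda\dist(\cdot,K)\le\sqrt d/\lambda$. Its second and third derivatives are bounded by $2\lambda^5$. If the constant in the condition on $L$ is large in terms of $C_1$, then Proposition~\ref{prop:smooth} applies to every $sW$, $s\in[0,1]$, with accuracy $\lambda^{-2}$.

\emph{The smooth value.}
Let $F(u)\deq q(u)+\int_\TT W(\phi_u)$ have minimizer $\tilde u$, and put $Z_W\deq\int e^{-W}\ud\gamma$. Let $\phi^s$ be the optimal surface for $sW$. By the envelope theorem, $F(\tilde u)=\int_0^1\int_\TT W(\phi^s(y))\ud y\ud s$. On the other hand, $-\log Z_W=\int_0^1\E_{\mu_{sW}}W\ud s$. Since $W$ is $\lambda$-Lipschitz,
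\begin{equation}\label{eq:value}
|\E F(\tilde u)+L^2\log Z_W|\le L^2/\lambda\,.
\end{equation}

\emph{Comparing the measures.}
The $s$-neighborhood of $K$ has volume at most $(1+s/\eta)^d\vol K$, and $\gamma(K)\ge(2\pi)^{-d/2}e^{-1/2}\vol K$. Hence
\[
\int_{K^c}e^{-W}\ud\gamma\le C\gamma(K)\int_0^\infty\lambda e^{-\lambda s}\,(e^{ds/\eta}-1)\ud s\le\frac{Cd}{\lambda\eta}\,\gamma(K)\,.
\]
Together with $0\le W\le\sqrt d/\lambda$ on $K$ and Lemma~\ref{lem:lc}(iii), this gives
\begin{equation}\label{eq:measures}
\Bigl|\log\frac{Z_W}{\gamma(K)}\Bigr|\le\frac{Cd}{\lambda\eta}\,,\qquad
\mathsf W_2^2(\mu_K,\mu_W)\le2\,\mathsf{KL}(\mu_K\,\|\,\mu_W)\le\frac{Cd}{\lambda\eta}\,.
\end{equation}

\emph{Comparing the programs.}
Let $u^\circ$ be the constant surface $x_0$, and put $\Theta\deq1+L+\|\xi\|$. Then $q(u^\circ)\le\Theta^2/2$ and $F(\tilde u)\le F(u^\circ)\le\Theta^2$, so $\|\tilde u\|\le3\Theta$.

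The function $\dist(\phi_{\tilde u},K)$ has integral at most $\Theta^2/\lambda$. By \eqref{eq:eval}, its maximum $s$ and its Lipschitz constant are at most $C\Theta$. It exceeds $s/2$ on a disc of radius $cs/\Theta$, so $s\le C\Theta^{4/3}\lambda^{-1/3}$.

With $\theta\deq s/(s+\eta)$, the point $(1-\theta)\tilde u+\theta u^\circ$ lies in $\cL(K)$. By convexity of $q$,
\[
q(u_K)-\theta\Theta^2\le q(\tilde u)\le F(\tilde u)\le F(u_K)\le q(u_K)+L^2\sqrt d/\lambda\,.
\]
As $F$ is $1$-strongly convex, both $|F(\tilde u)-q(u_K)|$ and $\frac12\|\tilde u-u_K\|^2$ are at most $C\Theta^4\lambda^{-1/3}/\eta+L^2\sqrt d/\lambda$. Since $\E\Theta^4\le(dL)^C$, the theorem follows from this bound, \eqref{eq:eval}, \eqref{eq:value}, \eqref{eq:measures} and Proposition~\ref{prop:smooth}, once $C_1$ is large. \qed

\section{Proofs from Section~\ref{sec:lp}}\label{app:lp}

\subsection{Proof of Lemma~\ref{lem:margin}}

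If $f\in\cP$ is non-negative, then each of its $N$ complex Fourier coefficients has modulus at most $\bar f$. So $\max f\le N\bar f$.

For any $f\in\cP$, Bernstein's inequality gives $\|\partial_\nu^2f\|_\infty\le(2\pi L)^2\|f\|_\infty$. Bilinear interpolation from the corners of $Q$ therefore has error at most $10L^4h_Q^2\|f\|_\infty$.

Now let $f$ have margin $1$ on a mesh. By \eqref{eq:params},
\[
f\ge-(\Lambda+10L^4)\,h_0^2\,\|f\|_\infty\ge-\frac{\|f\|_\infty}{2N}\,.
\]
In particular $\|f\|_\infty=\max f$. Applying the first observation to $f+\|f\|_\infty/(2N)$ gives $\|f\|_\infty\le2N\bar f$. The interpolation error on $Q$ is then at most $\frac12\Lambda h_Q^2\bar f$. Hence $f\ge\frac12\Lambda h_Q^2\bar f\ge0$ throughout $Q$, which is margin $2\rho$ on subsquares of size $h_Q/\sqrt{4\rho}$. \qed

\subsection{Proof of Lemma~\ref{lem:inv}}

Initially $f_i^0\equiv b_i\ge r$, which has margin $2\rho$ by \eqref{eq:params}. Suppose that the claims hold at round $t$. Both $u^t$ and $v$ lie in $\mathcal F_t$, so $u^{t+1}\in\mathcal F_t$ and $\bar f_i^{t+1}\ge\bar f_i^t/2$. By Lemma~\ref{lem:margin}, the splitting restores margin $\rho_{t+1}$ everywhere. In particular $u^{t+1}\in\mathcal F_{t+1}$.

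Since $P_t(u^t)=0$ and $P_t(v)\le M$, convexity gives $P_t(u^{t+1})\le M/2$. Each square of $\cQ_i$ that is split contributes to $P_t(u^{t+1})$ at least
\[
w_i\,\frac{\bar f_i^{t+1}}{\bar f_i^t}\,\Bigl(1-\frac{\rho_{t+1}}{\rho_t}\Bigr)\ge\frac{w_i}{4T}\,.
\]
So the split squares have total weight at most $2TM$, and $\sum_iw_i|\cQ_i|$ grows by at most $8\rho TM$ in this round. As $M$ never decreases, the bound follows. \qed

\subsection{Proof of Proposition~\ref{prop:release}}

The set $(1-\frac1{2d})K$ has $\mu$-measure at least $\frac14$, and $s_i\ge r/(2d)$ on it. So $\sigma_\star\deq\min_i\sigma_i\ge r/(8d)$. The mean $\bar x$ of $\mu$ satisfies $s_i(\bar x)=\sigma_i$, so $\BB(\bar x,\sigma_\star)\subseteq K$.

For $J\subseteq[m]$, let $\hat s_i^J$ be the orthogonal projection of $s_i$, in $L^2(\mu)$, onto the span of $1$ and $(s_j)_{j\in J}$. Define
\begin{align*}
\cl(J)&\deq\{i:\|s_i-\hat s_i^J\|_{L^2(\mu)}\le\sigma_i/(10D)\}\,,\\
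K_J&\deq\{x\in K:\ s_i(x)\le D\sigma_i\ \text{for all }i,\quad s_i(x)\ge\sigma_i/4\ \text{for }i\in\cl(J)\}\,,\\
K^J&\deq\{x\in K:\ s_j(x)\le2\sigma_j/D^2\ \text{for }j\in J\}\,.
\end{align*}
Every $K_J$ contains $\BB(\bar x,\sigma_\star/2)$, and $\sigma_\star/2\ge\eta$. Call $J$ \emph{independent} if it can be ordered so that no element lies in the closure of the set of its predecessors. Below, $k\deq|J|$.

\paragraph{Step 1: Compressing an independent set is expensive.}
Let $J$ be independent and non-empty. By Gram--Schmidt, the covariance $\Sigma$ of $(s_j)_{j\in J}$ satisfies $(\det\Sigma)^{1/2}\ge\prod_{j\in J}\sigma_j/(10D)$. This vector is log-concave, so the slicing theorem gives
\begin{equation}\label{eq:small}
\mu(K^J)\le C^k\prod_{j\in J}\frac{10D}{\sigma_j}\cdot\frac{2\sigma_j}{D^2}\le e^{-k}\,.
\end{equation}

\paragraph{Step 2: Releasing a closure is cheap.}
For any $J$, let $\Omega_J$ be the convex set of $x\in K$ with $s_i\le D\sigma_i$ for all $i$, and $|s_i-\hat s_i^J|\le\sigma_i/10$ for $i\in\cl(J)$. By Lemma~\ref{lem:lc}(i), $\mu(\Omega_J)\ge1-\alpha$, where $\alpha\deq2me^{1-D/2}$. Since $\hat s_i^\emptyset=\sigma_i$, we have $\Omega_\emptyset\subseteq K_\emptyset$, and so $\mu(K_\emptyset)\ge1-\alpha\ge\frac12$.

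Now let $J$ be independent and non-empty. Let $p$ be the log-concave density of $z=(s_j)_{j\in J}$ under $\mu(\cdot\mid\Omega_J)$, and let $z_0$ be its mean. For $i\in\cl(J)$, the function $\hat s_i^J$ is affine in $z$, and it is at least $-\sigma_i/10$ on the support of $p$. At the mean, the Cauchy--Schwarz inequality gives
\[
\hat s_i^J(z_0)\ge\E_\mu[s_i\mid\Omega_J]-\frac{\sigma_i}{10}\ge\Bigl(1-\sqrt{2\alpha}-\frac1{10}\Bigr)\,\sigma_i\ge0.8\,\sigma_i\,.
\]
So $\hat s_i^J\ge0.35\,\sigma_i$ on the set $(z_0+\operatorname{supp}p)/2$, and the points of $\Omega_J$ mapped into this set belong to $K_J$. By log-concavity and Lemma~\ref{lem:lc}(ii), the $p$-mass of this set is
\[
2^{-k}\int_{\operatorname{supp}p}p\Bigl(\frac{z_0+z}2\Bigr)\ud z
\ge2^{-k}\int\sqrt{p(z_0)\,p(z)}\ud z
\ge2^{-k}\sqrt{\frac{p(z_0)}{\sup p}}\ge2^{-k}e^{-k/2}\,.
\]
Therefore
\begin{equation}\label{eq:large}
\mu(K_J)\ge e^{-2k}\,.
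\end{equation}

\paragraph{Step 3: The good event.}
By Corollary~\ref{cor:cost}, $\E\,\cE(u^\emptyset)\le2L^2\alpha+2\eta\le e^{-\iota^2/4}$, whereas $\eps G_T=e^{-O(\iota)}$. By Markov's inequality, (i) fails with probability at most $\eps/2$.

Next apply Corollary~\ref{cor:cost} with $s=L\sqrt k/10$, using \eqref{eq:small} and \eqref{eq:large}. We obtain, for all non-empty independent $J$,
\begin{equation}\label{eq:good}
\cE(u_{K_J})\le3L^2k\,,\qquad\text{and}\qquad
\cE(u_{K^J})\ge\tfrac12L^2k\quad\text{if $K^J$ contains a ball of radius $\eta$}\,.
\end{equation}
The total failure probability is at most $\sum_{k\ge1}4m^ke^{-L^2k/200}\le\eps/2$.

\paragraph{Step 4: Conclusion.}
Let $u$ and $G$ be as in (ii), and let $S\deq\{i:\max f_i^u\le\sigma_i/D^2\}$. Choose $J\subseteq S$ greedily, adding an element outside $\cl(J)$ for as long as one exists. Then $J$ is independent and $S\subseteq\cl(J)$. Put $u'\deq u_{K_J}$. The required bounds on $f_i^{u'}$ hold by the definition of $K_J$.

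If $J=\emptyset$, then $\cE(u')\le G_T/100\le6G$. Otherwise, $K^J$ contains the ball
\[
\Bigl(1-\frac1{2D^2}\Bigr)\,\phi_u(0)+\frac1{2D^2}\,\BB(\bar x,\sigma_\star)\,,
\]
whose radius exceeds $\eta$. Since $u\in\cL(K^J)$, the bounds \eqref{eq:good} give $\frac12L^2k\le\cE(u_{K^J})\le\cE(u)\le G$, and then $\cE(u')\le3L^2k\le6G$.

Finally, for any body $K'\subseteq\BB(0,1)$, comparison with a constant surface gives $\|u_{K'}-\xi\|\le L+\|\xi\|$. This proves the norm bounds. \qed

\subsection{Proof of Lemma~\ref{lem:count}}

Fix $i$, a dyadic size $h\in[h_{\min},h_0]$ and a point $y$. Put $\vartheta\deq4\rho\Lambda Dh^2\sigma_i$. Both $h$ and $\vartheta$ are at least $e^{-O(\iota\log\iota)}$, so $\eta^2/\vartheta^2\le h^2$.

Apply Theorem~\ref{thm:lift} to $K_\emptyset$, and recall that $s_i$ is $1$-Lipschitz and $\mu_{K_\emptyset}\le2\mu$. With Lemma~\ref{lem:lc}(i), we get
\[
\PP\bigl(f_i^{u^\emptyset}(y)<\vartheta\bigr)\le\mu_{K_\emptyset}(s_i<2\vartheta)+\frac{\eta^2}{\vartheta^2}\le17\rho\Lambda Dh^2\,.
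\]
There are $4h^{-2}$ pairs $(Q,y)$ of size $h$, and there are $O(\iota\log\iota)$ sizes. So $\E Z=O(\rho\Lambda D\,\iota\log\iota)$, which gives the claim for large $\iota$. \qed

\subsection{Proof of Proposition~\ref{prop:round}}

Take $u'$ from Proposition~\ref{prop:release} with $u=u^t$ and $G=G_t$. We compare the linear programs with the point
\[
v^\circ\deq0.01\,u^t+0.01\,u'+0.98\,u^\emptyset\,.
\]
It lies in the box, because $L+2\|\xi\|\le3\sqrt{G_0}$. Its slacks are $0.01f_i^t+g_i$, where $g_i\deq0.01f_i^{u'}+0.98f_i^{u^\emptyset}$ satisfies $0\le g_i\le D\sigma_i$. For each $i$, one of two cases applies.

\emph{Case 1: $\min f_i^{u'}\ge\sigma_i/4$.}
By \eqref{eq:params}, $g_i\ge\sigma_i/400\ge2\rho\Lambda h_0^2\,\bar g_i$. So both $g_i$ and $f_i^t$ have margin $\rho_t$ on $\cQ_i$. The constraints for $i$ hold at $v^\circ$, and its penalty vanishes.

\emph{Case 2: $\max f_i^t>\sigma_i/D^2$.}
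Lemma~\ref{lem:margin} gives $\bar f_i^t\ge\sigma_i/(ND^2)$. At a corner $y$ of a square $Q\in\cQ_i$, we therefore have
\[
f_i^{v^\circ}(y)-\Lambda h_Q^2\,\bar f_i^{v^\circ}\ge\Lambda h_Q^2\,\bigl(0.01\,(\rho-1)\,\bar f_i^t-D\sigma_i\bigr)\ge0
\]
by \eqref{eq:params}. So the constraints for $i$ hold. Because $f_i^t$ has margin $\rho_t$, the term of $P_t(v^\circ)$ indexed by $(i,Q,y)$ is at most
\[
\frac{w_i}{\bar f_i^t}\,\Bigl(D\sigma_i-\frac{g_i(y)}{2\rho\Lambda h_Q^2}\Bigr)_+\,.
\]
This is at most $w_iND^3\le w_i\rho$, and it vanishes unless \eqref{eq:contact} holds.

Thus $v^\circ\in\mathcal F_t$ and $P_t(v^\circ)\le\rho Z$. By convexity, $\cE(v^\circ)\le0.08\,G_t$. By \eqref{eq:sc}, $\|v^\circ-u^t\|^2\le2(1+\sqrt{0.08})^2\,G_t\le3.3\,G_t$. Then \eqref{eq:model} gives
\[
q_t(v^\circ)\le q(u_K)+0.3\,G_t\,.
\]
If $M\ge100\rho Z$, it follows that
\[
q_t(v)+\frac{G_t}M\,P_t(v)\le q(u_K)+0.32\,G_t\,.
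\]
Since $q_t\ge q\ge q(u_K)$ on $\mathcal F_t$, we have $q_t(v)\le q_t(v')+G_t/3$ and $P_t(v)\le M$. So $v$ is accepted.

For any value of $M$, we have $q_t(v')\le q(u_K)+0.31\,G_t$. An accepted $v$ therefore has $\cE(v)\le0.65\,G_t$. By convexity, $\cE(u^{t+1})\le0.825\,G_t\le G_{t+1}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Convergence.}
We have $\|\xi\|^2\le G_0$ with probability at least $1-\eps$, and then $\cE(u^0)\le q(0)\le G_0$. On the event of Proposition~\ref{prop:release}, induction with Proposition~\ref{prop:round} shows that $\cE(u^t)\le G_t$ and $M\le\max\{1,200\rho Z\}$ throughout the run. By Lemma~\ref{lem:count}, $200\rho Z>\overline M/\eps$ has probability at most $\eps$. Hence
\begin{equation}\label{eq:success}
\PP\bigl(\text{no abort, and }\cE(u^T)\le G_T\bigr)\ge1-3\eps\,.
\end{equation}

\emph{Accuracy.}
On this event, $\|\phi_{u^T}(0)-\phi_{u_K}(0)\|\le C\eps\varsigma$ by \eqref{eq:eval} and \eqref{eq:sc}. Two Gaussians with covariance $\varsigma^2I$ and means $x,x'$ are at total variation distance at most $\|x-x'\|/\varsigma$. By Theorem~\ref{thm:lift}, the output law is thus within $O(\eps)+\eta/\varsigma=O(\eps)$ of $\mu*\mathsf N(0,\varsigma^2I)$. Replacing $\mu$ by the uniform law costs at most $\eps^2$.

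For $\|z\|\le r$, the set $K\cap(K+z)$ contains $z+(1-\|z\|/r)K$. So translating the uniform law by any $z$ changes it by at most $d\|z\|/r$ in total variation. Removing the Gaussian convolution therefore costs at most $\varsigma d^{3/2}/r=\eps$. This proves (i), after dividing $\eps$ by a constant.

\emph{Complexity.}
There are at most $2T+\log_2(\overline M/\eps)=O(\iota)$ oracle calls, and Appendix~\ref{app:impl} gives the rest of (ii).

The final value of $M$ is at most $2\overline M/\eps$ always, and at most $1+200\rho Z$ outside an event of probability $\eps$. By Lemma~\ref{lem:count}, $\E M\le1+3\overline M=\Ot(1)$. Lemma~\ref{lem:inv} and the definition of $w_i$ then give, for the final meshes,
\[
\E\sum_{i=1}^m|\cQ_i|=\Ot(m)\,,\qquad\E\sum_{i=1}^m\nnz(a_i)\,|\cQ_i|=\Ot(\nnz(A))\,.
\]
Building an instance, evaluating $q_t$ and $P_t$, and updating the meshes take time linear in the instance size, up to $\Ot(1)$ factors. This proves (iii). \qed

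\end{document}
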